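# Semi-Supervised Multi-Objective Diffusion Models: Minimax Rates for All Scalarizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalist diffusion model for $K$ tasks can be trained on samples produced by small specialists. Suppose each task has $n$ paired samples and $N$ unpaired conditions, and the specialist and generalist classes have complexities $C_\mathcal H\le C_\mathcal F$. Cheng et al. (2026) bound the excess scalarized score error by $\widetilde O(\sqrt{C_\mathcal H/n}+\sqrt{C_\mathcal F/N})$, simultaneously for all scalarizations. We show that the minimax rate of this problem is, up to logarithms,

$$\frac{C_\mathcal H}{n}+\frac{C_\mathcal F}{N}+\sqrt{\frac{K\wedge C_\mathcal H}{n}}+\sqrt{\frac{K\wedge C_\mathcal F}{N}}.$$

For one prescribed scalarization it is $C_\mathcal H/n+C_\mathcal F/N+n^{-1/2}$. Our estimators are convex combinations of generalist scores. Combining is necessary: a learner that selects a member of a non-convex class cannot beat the earlier rate. Our upper bounds also allow misspecified specialists. Finally, we prove a square-root total variation rate for the original two-stage estimator, for every scalarization and with the approximation error measured at the true scores. This answers a question of Cheng et al.

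## 1 Introduction

Conditional diffusion models are often asked to serve several tasks at once, such as several corruption types in image restoration or several environments in robotics. The tasks may conflict, so one looks for good Pareto trade-offs. A small network may solve any single task, while a good compromise needs a large one. Pairs $(x,y)$ are costly, and conditions $y$ alone are cheap.

Cheng et al. (2026) analyze a natural method for this regime. They fit one specialist per task on the pairs, and train the generalist on samples drawn from the specialists. Their main theorem (Thm. 3.2) shows that $\widetilde O(C_\mathcal H/\varepsilon^2)$ pairs and $\widetilde O(C_\mathcal F/\varepsilon^2)$ conditions per task give excess error $\varepsilon$ for every scalarization. We ask:

> *Must model complexity be paid for at the rate $1/\varepsilon^2$ in order to learn every trade-off?*

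When there are fewer tasks than parameters, it need not be. Weighted sums of score errors are quadratic, and we show that they can be minimized at the fast rate even from synthetic data. By duality, mixtures of these minimizers dominate the whole Pareto front up to the same fast error. It remains to choose a mixture, and this problem has dimension about $K$.

Our contributions are the following.

- In Section 3.1 we give a three-stage procedure that needs, per task,
$$\widetilde O\Big(\frac{C_\mathcal H}{\varepsilon}+\frac{K\wedge C_\mathcal H}{\varepsilon^2}\Big)\text{ pairs}\quad\text{and}\quad\widetilde O\Big(\frac{C_\mathcal F}{\varepsilon}+\frac{K\wedge C_\mathcal F}{\varepsilon^2}\Big)\text{ conditions.}$$
It averages at most $2K+2$ members of $\mathcal F$, so its output lies in $\mathcal F$ when $\mathcal F$ is convex.
- In Section 3.2 we replace $K$ by $\log K$ when the scalarization is fixed in advance.
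- In Section 3.3 we improve the total variation rate of the unchanged two-stage estimator from $n^{-1/4}+N^{-1/4}$ to $n^{-1/2}+N^{-1/2}$, for arbitrary scalarizations and classes.
- In Section 3.4 we prove lower bounds matching Sections 3.1 and 3.2 in $n,N,K,C_\mathcal H,C_\mathcal F$ up to logarithms. We also show that averaging cannot be avoided.

## 2 Preliminaries and Problem Setup

**Notations.** Inequalities, products, roots and absolute values of vectors in $\mathbb R^K$ are coordinatewise, and $\mathbf 1$ is the all-ones vector. We write $\mathbb Q\varphi=\int\varphi\,d\mathbb Q$ and $d_{\rm H}^2(\mathbb P,\mathbb Q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le d_{\rm H}$ and $d_{\rm H}^2\le2\,\mathrm{TV}$. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide only absolute constants. The informal $\widetilde O$ also hides logarithms, the dimension and the regularity constants.

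### 2.1 Conditional Diffusion Models

Task $k\in[K]$ is a law $\mathbb P_k$ on $\mathbb R^{d_x}\times[0,1]^{d_y}$ with condition marginal $\mathbb P_k^Y$. The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0\sim\mathbb P_k(\cdot|y)$. Its kernel is $\phi_t(\cdot|x)=\mathcal N(e^{-t}x,\sigma_t^2I)$, where $\sigma_t^2=1-e^{-2t}$. Let $\mathbb P_{k,t}(\cdot|y)$ be the law of $X_t$ and $s_k^*(\cdot,y,t)$ its score.

Fix $0<T_0<T$ and put $\tau=T-T_0$. A score model $f$ generates the law $\mathbb P_f(\cdot|y)$ of $\bar X_\tau$, where $\bar X_0\sim\mathcal N(0,I)$ and

$$d\bar X_u=\big(\bar X_u+2f(\bar X_u,y,T-u)\big)du+\sqrt2\,dB_u.\tag{2.1}$$

With $t$ uniform on $[T_0,T]$, define

$$\ell_f(x,y)=\mathbb E_{t,x_t|x}\|f(x_t,y,t)-\nabla\log\phi_t(x_t|x)\|^2,\qquad D_{f,g}(x,y)=\mathbb E_{t,x_t|x}\|(f-g)(x_t,y,t)\|^2,$$

and $\|f-g\|_k^2=\mathbb P_kD_{f,g}$. The score error on task $k$ is

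$$L_k(f)=\|f-s_k^*\|_k^2=\mathbb P_k[\ell_f-\ell_{s_k^*}],$$

and $L(f)$ denotes the vector $(L_k(f))_k$.

### 2.2 Multi-Objective Learning

As in Wegel et al. (2025) and Cheng et al. (2026), a *scalarization* is a map $\mathcal S:\mathbb R^K\to\mathbb R$ with

$$|\mathcal S(u)-\mathcal S(v)|\le\mathcal S(|u-v|),\qquad\mathcal S(\alpha u)=\alpha\mathcal S(u)\quad(\alpha\ge0).$$

Weighted sums, weighted maxima and $\ell_p$ norms qualify. We are given a generalist class $\mathcal F$ and specialist classes $\mathcal H_k\subset\mathcal F$. Set

$$\mathcal E_\mathcal S(f)=\mathcal S(L(f)),\qquad\mathcal E_\mathcal S^*=\inf_{f\in\mathcal F}\mathcal E_\mathcal S(f).$$

We call $\mathcal E_\mathcal S(f)-\mathcal E_\mathcal S^*$ the *excess* of $f$.

### 2.3 Three-Stage Semi-supervised Training

Each task supplies $2n$ pairs and $2N$ conditions, all independent, with $n\le N$. Half of each sample is reserved for Stage 3. Like Cheng et al., we assume that the empirical minimizers below exist and are chosen measurably.

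**Stage 1: specialists.** Let $\widehat h_k$ minimize the average of $\ell_h$ on the $n$ training pairs over $h\in\mathcal H_k$. Complete each condition $y$ to a pseudo-pair by drawing $x$ from $\mathbb P_{\widehat h_k}(\cdot|y)$ conditioned on $B_R=[-R,R]^{d_x}$. Let $\mathbb Q_k$ be the law of a pseudo-pair, and $\widehat{\mathbb Q}_k$ the empirical law of the $N$ training pseudo-pairs. This stage, including the truncation, is that of Cheng et al. Their two-stage estimator is

$$\check f_\mathcal S\in\arg\min_{f\in\mathcal F}\mathcal S\big((\widehat{\mathbb Q}_k[\ell_f-\ell_{\widehat h_k}])_k\big).\tag{2.2}$$

**Stage 2: weighted sums.** For $\lambda\in\mathbb R_+^K$ let $\Phi_\lambda(f)=\sum_k\lambda_k\widehat{\mathbb Q}_k\ell_f$. We apply the star algorithm of Audibert (2007). Let $g_\lambda$ minimize $\Phi_\lambda$ over $\mathcal F$, and let $f_\lambda$ minimize it over

$$\{\alpha g_\lambda+(1-\alpha)f:\ f\in\mathcal F,\ \alpha\in[0,1]\}.$$

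If $\mathcal F$ is convex, one can take $f_\lambda=g_\lambda$.

**Stage 3: mixing.** Let $\Gamma=\{0,\frac1{KN},\dots,1\}^K$. For each task, decide in advance to validate either on its $n$ reserved pairs or on its $N$ reserved pseudo-pairs. Let $\widehat L_k(f)$ be the validation average of $\ell_f-\ell_{\widehat h_k}$. Minimizing over probability vectors $\pi$ on $\Gamma$, set

$$\widehat\pi\in\arg\min_{\pi}\mathcal S\Big(\sum_{\gamma\in\Gamma}\pi_\gamma\widehat L(f_\gamma)\Big),\qquad\widehat f_\mathcal S=\sum_{\gamma\in\Gamma}\widehat\pi_\gamma f_\gamma.$$

By Carathéodory's theorem we may take $\widehat\pi$ with at most $K+1$ atoms. Then $\widehat f_\mathcal S$ is a convex combination of at most $2K+2$ members of $\mathcal F$.

## 3 Main Results

All proofs are in Appendix A. The upper bounds use two assumptions, both of which follow from those of Cheng et al.

**Assumption 3.1 (Tails).** Each $\mathbb P_k(\cdot|y)$ has a density. For some $\nu\ge1$, we have $\mathbb E_{\mathbb P_k}[\exp(x_i^2/\nu^2)\mid y]\le2$ for all $k$, $y$ and coordinates $i$.

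**Assumption 3.2 (Growth).** For some $M_0,M_1\ge1$, every $f\in\mathcal F\cup\{s_1^*,\dots,s_K^*\}$ satisfies $\|f(x,y,t)\|\le M_0+M_1\|x\|$ for all $x,y$ and $t>0$.

Fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c_0$. Set

$$T=c_0\log\frac{2NKd_x\nu M_0M_1}{\delta},\qquad T_0=e^{-T},\qquad R=\nu\sqrt T,\qquad M=12(M_0^2+d_xM_1^2R^2).$$

Let $\mathcal N(\mathcal G,\rho)$ be the least size of a $\rho$-net of $\mathcal G$, contained in $\mathcal G$, for the supremum norm on $\Omega=[-2R,2R]^{d_x}\times[0,1]^{d_y}\times[T_0,T]$. Define

$$\mathcal C_k=\log\mathcal N\Big(\mathcal H_k,\frac1{nT\sqrt M}\Big)+T,\qquad\mathcal C_\mathcal F=\log\mathcal N\Big(\mathcal F,\frac1N\Big)+T.$$

In informal statements the classes have entropies $C_\mathcal H\log(1/\rho)$ and $C_\mathcal F\log(1/\rho)$, as network classes typically do.

We do not require realizability. Put $\eta_k=0$ if $s_k^*\in\mathcal H_k$, and $\eta_k=\inf_{h\in\mathcal H_k}L_k(h)+MT/n$ otherwise. The *fast error* is the vector $r$ with entries

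$$r_k=M\Big(\frac{\mathcal C_k}{n}+\frac{\mathcal C_\mathcal F}{N}+T\eta_k\Big).$$

### 3.1 MOL for All Scalarizations

We first bound the error of the specialists in Hellinger distance. In the realizable case this bound has no factor $M$, which keeps $r$ linear in $M$.

**Lemma 3.1.** With probability at least $1-\delta/4$, for all $k$,

$$\mathbb E_{y\sim\mathbb P_k^Y}\,d_{\rm H}^2\big(\mathbb P_{\widehat h_k}(\cdot|y),\mathbb P_k(\cdot|y)\big)\lesssim\frac{\mathcal C_k}{n}+T\eta_k,\qquad L_k(\widehat h_k)\lesssim r_k.$$

For weighted sums, the use of synthetic data costs only the square of this distance.

**Proposition 3.2.** With probability at least $1-\delta/2$, the bounds of Lemma 3.1 hold and, for all $\lambda\in\mathbb R_+^K$,

$$\lambda\cdot L(f_\lambda)\le\inf_{f\in\mathcal F}\lambda\cdot L(f)+C\,\lambda\cdot r.$$

Our main result covers every scalarization. Define the validation error

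$$a_k=\begin{cases}MKT/n&\text{if task }k\text{ validates on pairs},\\[2pt]M\big(\mathcal C_k/n+T\eta_k+(KT\wedge\mathcal C_\mathcal F)/N\big)&\text{if it validates on pseudo-pairs}.\end{cases}$$

**Theorem 3.3.** With probability at least $1-\delta$, simultaneously for all scalarizations $\mathcal S$,

$$\mathcal E_\mathcal S(\widehat f_\mathcal S)-\mathcal E_\mathcal S^*\lesssim\mathcal S(r+a)+\min\Big\{\mathcal S\big(\sqrt{Ma}\big),\ \sqrt{\mathcal E_\mathcal S^*\,\mathcal S(a)}\Big\}.$$

Suppose the specialists are realizable, and validate on pairs exactly when $KT\le\mathcal C_k$. Then $a\le r$, and the excess is at most $\mathcal S(\varepsilon_1,\dots,\varepsilon_K)$ with

$$\varepsilon_k\lesssim M\left(\frac{\mathcal C_k}{n}+\frac{\mathcal C_\mathcal F}{N}+\sqrt{\frac{KT\wedge\mathcal C_k}{n}}+\sqrt{\frac{KT\wedge\mathcal C_\mathcal F}{N}}\right).\tag{3.1}$$

Up to logarithms, the formal bound of Cheng et al. is $\varepsilon_k\lesssim M(\sqrt{\mathcal C_k/n}+\sqrt{\mathcal C_\mathcal F/N})$. Whenever that bound is nontrivial, (3.1) is no larger. For fixed $K$, (3.1) saves a factor $\min\{1/\varepsilon,C_\mathcal H\}$ in pairs and a factor $\min\{1/\varepsilon,C_\mathcal F\}$ in conditions, again up to logarithms.

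**Remark 1.** Cheng et al. leave misspecified specialists for future work. With validation on pairs, Theorem 3.3 charges $MT\eta_k$ for misspecification. The cost is linear in the squared score error $\eta_k$, although the bound on the distance between $\mathbb P_{\widehat h_k}$ and $\mathbb P_k$ scales as $\sqrt{\eta_k}$.

### 3.2 Faster Rate for a Prescribed Scalarization

Suppose $\mathcal S$ is known in advance and $\mathcal S(\mathbf 1)=1$. Let

$$\Lambda_\mathcal S=\{\lambda\ge0:\ \lambda\cdot u\le\mathcal S(u)\text{ for all }u\ge0\}.$$

Replace Stage 3 by one pass over the reserved pairs. With $\beta=M^{-1}\sqrt{\log(eK)/n}$, let

$$\lambda^i=\arg\max_{\lambda\in\Lambda_\mathcal S}\Big\{\beta\sum_{j<i}\lambda\cdot z^j-\sum_k\lambda_k\log\lambda_k\Big\},\qquad i=1,\dots,n.$$

Here $z_k^i$ is the value of $\ell_{f_{\lambda^i}}-\ell_{\widehat h_k}$ at the $i$th reserved pair of task $k$. Output $\bar f_\mathcal S=\frac1n\sum_if_{\lambda^i}$.

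**Theorem 3.4.** With probability at least $1-\delta$,

$$\mathcal E_\mathcal S(\bar f_\mathcal S)-\mathcal E_\mathcal S^*\lesssim\mathcal S(r)+M\sqrt{\frac{\log(2K/\delta)}{n}}.$$

The square-root term contains no model complexity. The procedure calls Stage 2 only $n$ times.

### 3.3 Distribution Estimation with the Two-Stage Estimator

**Theorem 3.5.** With probability at least $1-\delta$, for all scalarizations $\mathcal S$, the estimator (2.2) satisfies

$$\mathcal E_\mathcal S(\check f_\mathcal S)-\mathcal E_\mathcal S^*\lesssim\sqrt{\mathcal E_\mathcal S^*\,\mathcal S(r)}+\mathcal S(r)$$

and

$$\mathcal S\Big(\big(\mathbb E_{y\sim\mathbb P_k^Y}\mathrm{TV}(\mathbb P_{\check f_\mathcal S}(\cdot|y),\mathbb P_k(\cdot|y))\big)_k\Big)\lesssim\sqrt{T\mathcal S(\mathbf 1)}\,\Big(\sqrt{\mathcal E_\mathcal S^*}+\sqrt{\mathcal S(r)}\Big).$$

The quantity $\sqrt{\mathcal E_\mathcal S^*}$ is the approximation error $\varepsilon_{\rm apx}(\mathcal S)$ of Cheng et al. The logarithmic factor $\sqrt T$ appears because $L_k$ averages over time.

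Cheng et al. (2026, Thm. 3.5) reach the square-root rate only for linear $\mathcal S$ and convex $\mathcal F$. Their approximation error there is a supremum over all specialists. They ask whether the supremum can be removed, noting that score accuracy gives no $\chi^2$ control. Theorem 3.5 removes all three restrictions, because Hellinger control is enough.

### 3.4 Matching Lower Bounds

Fix $K\ge2$ and integers $1\le m_\mathcal H\le m_\mathcal F\le N$ with $m_\mathcal H\le n\le N$. Call an instance *admissible* if:

- $d_x\le2$, $d_y=1$, and all joint densities are smooth;
- Assumptions 3.1 and 3.2 hold with absolute constants, and $s_k^*\in\mathcal H_k\subset\mathcal F$;
- $|\mathcal H_k|\le2^{m_\mathcal H}$ and $|\mathcal F|\le8^{m_\mathcal F}$.

A learner sees the classes, and $n$ pairs and $N$ conditions per task. It may be randomized and may output arbitrary measurable scores.

**Theorem 3.6.** Let $T_0\le1$ and let $T$ exceed an absolute constant. For every learner and each statement below, there is an admissible instance on which the statement holds with probability at least $1/8$.

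1. If the learner outputs a score for each $\mathcal S$, then for some $\mathcal S$ with $\mathcal S(\mathbf 1)=1$ its excess is
$$\gtrsim\frac1T\left(\frac{m_\mathcal H}{n}+\frac{m_\mathcal F}{N}+\sqrt{\frac{K\wedge m_\mathcal H}{n}}+\sqrt{\frac{K\wedge m_\mathcal F}{N}}\right).$$
2. For a single $\mathcal S$ with $\mathcal S(\mathbf 1)=1$, announced with the classes, its excess is $\gtrsim T^{-1}(m_\mathcal H/n+m_\mathcal F/N+n^{-1/2})$.
3. If the learner always outputs a member of $\mathcal F$, its excess for $\mathcal S(u)=(u_1+u_2)/2$ is $\gtrsim T^{-1}(\sqrt{m_\mathcal H/n}+\sqrt{m_\mathcal F/N})$.

Parts 1 and 2 match (3.1) and Theorem 3.4 up to powers of $T$. Part 3 shows that the rate of Cheng et al. is tight for their estimator and for every other rule that selects from $\mathcal F$. The hard instances have Gaussian conditional laws with bounded means, so they also meet the assumptions of that paper.

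## 4 Related Works

Statistical rates for diffusion models were developed by Oko et al. (2023) and, with conditioning, by Fu et al. (2024). The closest work is Cheng et al. (2026), whose problem and first stage we use. Lemma 3.1 combines the variational reading of denoising score matching (Song et al., 2021) with the classical Hellinger analysis of maximum likelihood (Zhang, 2006). Transferring nonnegative expectations at a squared Hellinger cost is a known device; see Foster et al. (2021).

Wegel et al. (2025) developed the semi-supervised framework for prediction with Bregman losses, including localized rates under additional structure. In supervised learning with convex classes, Agarwal and Zhang (2022) bound the excess worst-case regret by $\sqrt{\mathrm{opt}\cdot d/n}+d/n$. This is the form of Theorem 3.5. It leaves the complexity $d$ under the square root when tasks conflict, which Theorems 3.3 and 3.4 avoid. Haghtalab et al. (2022) and Zhang et al. (2024) obtain $(d+K)/\varepsilon^2$ total samples for the maximum risk, using adaptive sampling. Hanashiro et al. (2026) find a split of the form $d/\varepsilon+K/\varepsilon^2$ in a different problem: noisy classification with a shared Bayes classifier and one output per task.

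The star algorithm is due to Audibert (2007), and its geometric analysis to Liang et al. (2015). That selection from non-convex classes is slow is classical (Lee et al., 1998), and part 3 of Theorem 3.6 adapts this fact to both sample sizes. Section 3.2 plays a no-regret learner against best responses, following Freund and Schapire (1996) and Chen et al. (2017).

## 5 Conclusion and Discussion

We determined, up to logarithms, the minimax excess score error of semi-supervised multi-objective diffusion learning, both for one scalarization and for all of them at once. When there are fewer tasks than parameters, model complexity is paid for only at the rate $1/\varepsilon$.

Our lower bounds do not address the dependence on the dimension or on misspecification. The grid in Stage 3 is exponential in $K$, so Theorem 3.3 is a statistical guarantee only. As in the earlier work, we assume exact minimization and exact simulation of (2.1).

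## A Proofs

### A.1 Preliminaries

Call a measurable function *regular* if it obeys the growth bound of Assumption 3.2. Convex combinations of regular functions are regular.

Call a quantity *negligible*, written $\mathrm{neg}$, if it is at most $C(d_x\nu M_0M_1T)^Ce^{-T/C}$ for an absolute $C$. Square roots of negligible quantities, and their products with $M$ or $T$, are negligible. We choose $c_0$ so large that each of the finitely many such bounds below is at most $\delta/(100NK)$.

Integration gives $\mathbb E_t\sigma_t^{-2}\le1+\log(1/T_0)/(2\tau)\le2$. Hence, for regular $f$,

$$\ell_f(x,y)\le4M_0^2+4M_1^2(\|x\|^2+d_x)+4d_x.$$

The triangle inequality gives $|\sqrt{\ell_f}-\sqrt{\ell_g}|\le\sqrt{D_{f,g}}\le\sqrt{\ell_f}+\sqrt{\ell_g}$. So for regular $f,g$ and $x\in B_R$,

$$0\le\ell_f\le M,\qquad D_{f,g}\le4M,\qquad|\ell_f-\ell_g|\le2\sqrt{MD_{f,g}}.\tag{A.1}$$

Given $x\in B_R$, the point $x_t$ lies outside $[-2R,2R]^{d_x}$ with probability at most $2d_xe^{-T/2}$. Cauchy–Schwarz then gives, on $B_R$,

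$$\sqrt{D_{f,g}}\le\sup_\Omega\|f-g\|+\mathrm{neg}.\tag{A.2}$$

Let $\bar{\mathbb P}_k$ be the law that draws $y\sim\mathbb P_k^Y$ and then $x$ from $\mathbb P_k(\cdot|y)$ conditioned on $B_R$. Since $\mathbb P_k(B_R^c|y)\le2d_xe^{-T}$, we have two further facts.

- By Cauchy–Schwarz, the region $x\notin B_R$ contributes negligibly to $\mathbb P_k\ell_f$ and $\mathbb P_kD_{f,g}$. Replacing $\mathbb P_k$ by $\bar{\mathbb P}_k$ changes these means negligibly. In particular $L_k(f)\le2M$.
- By a coupling, with probability at least $1-\delta/50$ all $2nK$ pairs coincide with independent draws from the laws $\bar{\mathbb P}_k$.

**Lemma A.1.** For $u\ge0$ we have $\mathcal S(u)=\max_{\lambda\in\Lambda_\mathcal S}\lambda\cdot u$. Consequently, on $\mathbb R_+^K$ the map $\mathcal S$ is monotone and subadditive, and $\mathcal S(\sqrt{uv})\le\sqrt{\mathcal S(u)\mathcal S(v)}$.

*Proof.* On $\mathbb R_+^K$ the axioms make $\mathcal S$ nonnegative and subadditive, hence convex. They also make $\mathcal S$ Lipschitz on $\mathbb R^K$.

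Let $\lambda$ be a subgradient at a point $u$ with positive entries. Homogeneity gives $\lambda\cdot u=\mathcal S(u)$. For $w\in\mathbb R^K$ and small $s>0$,

$$\lambda\cdot w\le\frac{\mathcal S(u+sw)-\mathcal S(u)}{s}\le\mathcal S(|w|).$$

Thus $|\lambda|\in\Lambda_\mathcal S$ and $|\lambda|\cdot u\ge\mathcal S(u)$. The set $\Lambda_\mathcal S$ is compact, because its elements have $\ell_1$ norm at most $\mathcal S(\mathbf 1)$. So the formula extends to the boundary by continuity. The last claim is Cauchy–Schwarz for each $\lambda$. ∎

**Lemma A.2.** Let $u,v\ge0$ and $0\le a\le b$. Suppose $|\widehat u-u|\lesssim\sqrt{ua}+b$, $|\widehat v-v|\lesssim\sqrt{va}+b$ and $\mathcal S(\widehat u)\le\mathcal S(\widehat v)$. Then

$$\mathcal S(u)-\mathcal S(v)\lesssim\sqrt{\mathcal S(v)\mathcal S(a)}+\mathcal S(b).$$

If $u,v\le2M\mathbf 1$, then also $\mathcal S(u)-\mathcal S(v)\lesssim\mathcal S(\sqrt{Ma})+\mathcal S(b)$.

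*Proof.* Put $J=\mathcal S(u)-\mathcal S(v)$, and assume $J\ge0$. The axioms and Lemma A.1 give

$$J\le\mathcal S(|\widehat u-u|)+\mathcal S(|\widehat v-v|)\lesssim\mathcal S(\sqrt{ua})+\mathcal S(\sqrt{va})+\mathcal S(b).$$

This proves the second claim. It also gives $J\lesssim(\sqrt J+\sqrt{\mathcal S(v)})\sqrt{\mathcal S(a)}+\mathcal S(b)$, and the first claim follows by AM–GM. ∎

**Lemma A.3 (Transfer).** Let $\mathcal G$ be a class of regular functions and $\mathbb Q$ a law on $B_R\times[0,1]^{d_y}$. Let $\widehat{\mathbb Q}$ be the empirical law of $m\le N$ independent draws from $\mathbb Q$. Put

$$q=M\Big(d_{\rm H}^2(\mathbb Q,\bar{\mathbb P}_k)+\frac{\log\mathcal N(\mathcal G,2/m)+T}{m}\Big).$$

With probability at least $1-4e^{-T}$, for all $f,g\in\mathcal G$,

$$\big|\widehat{\mathbb Q}[\ell_f-\ell_g]-(L_k(f)-L_k(g))\big|\lesssim\|f-g\|_k\sqrt q+q,\qquad\Big|\sqrt{\widehat{\mathbb Q}D_{f,g}}-\|f-g\|_k\Big|\lesssim\sqrt q.$$

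*Proof.* Write $\varphi=\ell_f-\ell_g$, $D=D_{f,g}$ and $d_{\rm H}=d_{\rm H}(\mathbb Q,\bar{\mathbb P}_k)$. Let $p,p'$ be densities of $\mathbb Q$ and $\bar{\mathbb P}_k$ with respect to a common measure. The triangle inequality in $L^2$, applied to $\sqrt{Dp}$ and $\sqrt{Dp'}$, and (A.1) give

$$\big|\sqrt{\mathbb QD}-\sqrt{\bar{\mathbb P}_kD}\big|\le2\sqrt M\,d_{\rm H}.$$

Factoring $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and using $\varphi^2\le4MD$ gives

$$|(\mathbb Q-\bar{\mathbb P}_k)\varphi|\le2\sqrt M\,d_{\rm H}\big(\sqrt{\mathbb QD}+\sqrt{\bar{\mathbb P}_kD}\big).$$

Both $\varphi$ and $D$ are bounded by $4M$ and have second moment at most $4M\,\mathbb QD$ under $\mathbb Q$. Apply Bernstein's inequality to all pairs from a minimal $2/m$-net. With probability at least $1-4e^{-T}$, all these pairs satisfy

$$|(\widehat{\mathbb Q}-\mathbb Q)\varphi|+|(\widehat{\mathbb Q}-\mathbb Q)D|\lesssim\sqrt{q\,\mathbb QD}+q.$$

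In particular $|\sqrt{\widehat{\mathbb Q}D}-\sqrt{\mathbb QD}|\lesssim\sqrt q$. Together the three displays prove the lemma for net points, with means under $\bar{\mathbb P}_k$ in place of $\mathbb P_k$.

By (A.1) and (A.2), passing from net points to arbitrary $f,g$ changes $\sqrt D$ by $O(1/m)$ and $\varphi$ by $O(\sqrt M/m)$, uniformly on $B_R$. Passing from $\bar{\mathbb P}_k$ to $\mathbb P_k$ has negligible cost. All these errors are absorbed because $q\ge M/m$. ∎

**Lemma A.4.** For regular $h$ let $W_h=\frac\tau2(\ell_h-\ell_{s_k^*})$. Then $\mathbb P_ke^{-W_h}\le1$ and

$$\mathbb E_y\,d_{\rm H}^2\big(\mathbb P_h(\cdot|y),\mathbb P_k(\cdot|y)\big)\le4\,\mathbb P_k[1-e^{-W_h}]+\mathrm{neg}\le2\tau L_k(h)+\mathrm{neg}.$$

*Proof.* We use two standard facts. First, the reversal $\bar X_u=X_{T-u}$ of the forward process solves (2.1) with its own score (Anderson, 1982). Second, for a measurable drift of linear growth, (2.1) has a unique weak solution. The path laws for two such drifts and equivalent initial laws are equivalent, with the Girsanov density (Karatzas and Shreve, 1991, §3.5 and §5.3).

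Fix $y$. Let $\mathbf P$ and $\mathbf P_h$ be the path laws of (2.1) on $[0,\tau]$ with scores $s_k^*$ and $h$, both started from $\mathbb P_{k,T}(\cdot|y)$. With $e=h-s_k^*$ evaluated along the path, the density $Z=d\mathbf P_h/d\mathbf P$ satisfies

$$\log Z=\int_0^\tau\big\langle e,\ d\bar X_u-(\bar X_u+2s_k^*)\,du\big\rangle-\int_0^\tau\|e\|^2du.$$

Realize $\mathbf P$ as the reversed forward process. Given $X_0=x$, that process solves (2.1) with score $\nabla\log\phi_t(\cdot|x)$. Its law is equivalent to $\mathbf P$, so the stochastic integral is the same under both laws. Under the conditional law, the martingale part of the integral is square integrable and has mean zero. Therefore

$$\mathbb E[\log Z\mid X_0=x]=\tau\,\mathbb E_{t,x_t|x}\big[2\langle e,\nabla\log\phi_t-s_k^*\rangle-\|e\|^2\big]=-2W_h(x,y).$$

Conditional Jensen gives

$$\mathbb E_{x|y}\,e^{-W_h}\le\mathbb E\sqrt Z=1-\tfrac12d_{\rm H}^2(\mathbf P,\mathbf P_h).\tag{A.3}$$

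By data processing and the triangle inequality, with $y$ suppressed,

$$d_{\rm H}(\mathbb P_h,\mathbb P_k)\le d_{\rm H}(\mathbf P_h,\mathbf P)+d_{\rm H}(\mathcal N(0,I),\mathbb P_{k,T})+d_{\rm H}(\mathbb P_{k,T_0},\mathbb P_{k,0}).$$

It remains to show that the last two terms are negligible. By convexity of the KL divergence, $\mathrm{KL}(\mathbb P_{k,T}\|\mathcal N(0,I))\lesssim e^{-2T}(d_x+\mathbb E\|X_0\|^2)$.

For the last term, take $0<s<T_0$ and let $p$ be the density of $X_s$. Translation by $w$ changes $p$ in $L^1$ by at most $\|w\|\int\|\nabla p\|$. Dilation by $e^{-u}$ changes it by at most $u\int|d_xp+x\cdot\nabla p|$. Now $X_{T_0}$ is obtained from $X_s$ by an independent Gaussian translation of mean length $O(\sqrt{d_xT_0})$, followed by a dilation with $u\le T_0$. Since $\|\nabla p\|\le(M_0+M_1\|x\|)p$ and $T_0=e^{-T}$, the distance $\mathrm{TV}(\mathbb P_{k,s},\mathbb P_{k,T_0})$ is negligible, uniformly in $s$. As $\mathbb P_{k,0}$ has a density, $\mathbb P_{k,s}\to\mathbb P_{k,0}$ in total variation when $s\to0$.

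Squaring, averaging over $y$ and using (A.3) proves the first inequality. The second follows from $1-e^{-w}\le w$. ∎

### A.2 Proofs for Section 3.1

**Proof of Lemma 3.1.** Let $\widehat{\mathbb P}$ be the empirical law of the training pairs of task $k$. We work on the coupling event of Section A.1.

*Step 1: score error.* We claim that

$$\widehat{\mathbb P}[\ell_{\widehat h_k}-\ell_{s_k^*}]\le C\eta_k.\tag{A.4}$$

If $s_k^*\in\mathcal H_k$, this is the optimality of $\widehat h_k$. Otherwise fix $h^\circ\in\mathcal H_k$ with $L_k(h^\circ)\le\eta_k$. Apply Lemma A.3 to $\{h^\circ,s_k^*\}$ with $\mathbb Q=\bar{\mathbb P}_k$, and use the optimality of $\widehat h_k$.

Next apply Lemma A.3 to $\mathcal H_k\cup\{s_k^*\}$, for which $q\lesssim M\mathcal C_k/n$. With (A.4), this gives $L_k(\widehat h_k)\lesssim\eta_k+\sqrt{L_k(\widehat h_k)q}+q$. Hence $L_k(\widehat h_k)\lesssim r_k$.

*Step 2: Hellinger error.* Let $\psi(w)=w$ for $w\le0$ and $\psi(w)=1-e^{-w}$ for $w\ge0$. This function is $1$-Lipschitz, and

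$$1-e^{-w}\le\psi(w)\le(1-e^{-w})+2(1-e^{-w/2})^2=4(1-e^{-w/2})-(1-e^{-w}).$$

For $w\le0$, the second inequality is $\log(1+b)\ge b-b^2/2$ with $b=e^{-w/2}-1$. Since $\mathbb P_k[1-e^{-W_h}]\ge0$ by Lemma A.4, we obtain

$$\mathbb P_k\psi(W_h)\le4(1-\mathbb P_ke^{-W_h/2})\le-4\log\mathbb P_ke^{-W_h/2}.$$

Apply Markov's inequality to the product of $e^{-W_h/2}$ over the $n$ pairs, and take a union bound over the net that defines $\mathcal C_k$. With probability at least $1-e^{-T}$, every net point $h$ satisfies

$$\mathbb P_k\psi(W_h)\le2\,\widehat{\mathbb P}W_h+4\mathcal C_k/n.$$

Let $h$ be the net point nearest to $\widehat h_k$. By (A.1) and (A.2), $|W_h-W_{\widehat h_k}|\le2/n$ on $B_R$. The sample lies in $B_R$, and the complement of $B_R$ contributes negligibly to $\mathbb P_k|W_h-W_{\widehat h_k}|$. Thus

$$\mathbb P_k[1-e^{-W_{\widehat h_k}}]\le\mathbb P_k\psi(W_{\widehat h_k})\le2\,\widehat{\mathbb P}W_{\widehat h_k}+C\mathcal C_k/n\lesssim T\eta_k+\mathcal C_k/n,$$

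where the last step is (A.4). Lemma A.4 gives the Hellinger bound. The total failure probability is at most $\delta/50+9Ke^{-T}\le\delta/4$. ∎

**Proof of Proposition 3.2.** Condition on the training pairs, within the event of Lemma 3.1.

*Step 1: transfer.* Conditioning a law on $B_R$ can only increase its Hellinger affinity with a law supported on $B_R$. The triangle inequality and Lemma 3.1 therefore give

$$d_{\rm H}^2(\mathbb Q_k,\bar{\mathbb P}_k)\le\mathbb E_y\,d_{\rm H}^2\big(\mathbb P_{\widehat h_k}(\cdot|y),\bar{\mathbb P}_k(\cdot|y)\big)\lesssim\mathcal C_k/n+T\eta_k.\tag{A.5}$$

Let $\mathcal F_2$ consist of the convex combinations of two members of $\mathcal F$. Regular functions are bounded by $\sqrt M$ on $\Omega$. Discretizing the weight at scale $1/(2N\sqrt M)$ gives $\log\mathcal N(\mathcal F_2,2/N)\lesssim\mathcal C_\mathcal F$. So, outside a further event of probability $4Ke^{-T}\le\delta/4$, for every $k$,

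$$\text{the conclusions of Lemma A.3 hold for }\mathcal F_2\text{ and }\widehat{\mathbb Q}_k,\text{ with }q\lesssim r_k.\tag{A.6}$$

*Step 2: the star inequality.* Fix $\lambda\ge0$ and $f\in\mathcal F$. Write $|f-g|_\lambda^2=\sum_k\lambda_k\widehat{\mathbb Q}_kD_{f,g}$. The objective $\Phi_\lambda$ is a squared distance to a fixed target in the corresponding Hilbert seminorm. Put $J=\Phi_\lambda(f)-\Phi_\lambda(f_\lambda)$.

The midpoint of $f$ and $g_\lambda$ competes with $f_\lambda$, and $\Phi_\lambda(g_\lambda)\le\Phi_\lambda(f)$. The parallelogram law gives $J\ge\frac14|f-g_\lambda|_\lambda^2$. Moreover $f_\lambda$ minimizes $\Phi_\lambda$ on the segment from $g_\lambda$ to $f_\lambda$, so

$$J\ge\Phi_\lambda(g_\lambda)-\Phi_\lambda(f_\lambda)\ge|g_\lambda-f_\lambda|_\lambda^2.$$

By the triangle inequality, $J\ge\frac19|f_\lambda-f|_\lambda^2$.

*Step 3: conclusion.* Let $e_k^2=\widehat{\mathbb Q}_kD_{f_\lambda,f}$. Both parts of (A.6), together with Step 2, give

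$$\lambda\cdot(L(f_\lambda)-L(f))\le\sum_k\lambda_k\Big(-\frac{e_k^2}{9}+Ce_k\sqrt{r_k}+Cr_k\Big)\lesssim\lambda\cdot r.$$

The event used does not depend on $\lambda$ or $f$. ∎

**Proof of Theorem 3.3.** Condition on all training data, within the event of Proposition 3.2. For a probability vector $\pi$ on $\Gamma$, write $L(\pi)=\sum_\gamma\pi_\gamma L(f_\gamma)$, and define $\widehat L(\pi)$ in the same way.

*Step 1: mixtures dominate the Pareto front.* Fix $f\in\mathcal F$. Given a probability vector $\lambda$ on $[K]$, round it down to $\gamma\in\Gamma$. Then $\gamma\le\lambda$ and $\|\lambda-\gamma\|_1\le1/N$. Since $L_k\le2M$ and $r_k\ge M/N$,

$$\lambda\cdot L(f_\gamma)\le\gamma\cdot L(f_\gamma)+\frac{2M}{N}\le\lambda\cdot(L(f)+Cr).$$

So the finite game with payoffs $L_k(f_\gamma)-L_k(f)-Cr_k$, in which the maximizer picks $k$ and the minimizer picks $\gamma$, has value at most zero. The minimax theorem provides $\pi^f$ with

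$$L(\pi^f)\le L(f)+Cr\quad\text{in every coordinate.}\tag{A.7}$$

*Step 2: validation.* The class $\mathcal G=\{f_\gamma:\gamma\in\Gamma\}\cup\{\widehat h_k\}$ is now fixed, and $\log|\mathcal G|\lesssim KT$.

For validation on pairs, apply Lemma A.3 to $\mathcal G$ with $\mathbb Q=\bar{\mathbb P}_k$, through the coupling. For validation on pseudo-pairs, take $\mathbb Q=\mathbb Q_k$ and use (A.5). In that case apply the lemma to whichever of $\mathcal G$ and $\mathcal F_2\supset\mathcal G$ has the smaller entropy bound. In both cases $q\lesssim a_k$.

We have $\|f_\gamma-\widehat h_k\|_k\le\sqrt{L_k(f_\gamma)}+\sqrt{L_k(\widehat h_k)}$ and $L_k(\widehat h_k)\lesssim r_k$. Hence, outside a further event of probability $\delta/2$,

$$|\widehat L_k(f_\gamma)-L_k(f_\gamma)|\lesssim\sqrt{L_k(f_\gamma)a_k}+a_k+r_k\quad\text{for all }k,\gamma.$$

By concavity of the square root, $|\widehat L(\pi)-L(\pi)|\lesssim\sqrt{L(\pi)a}+a+r$ for all $\pi$.

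*Step 3: selection.* For any $\mathcal S$, apply Lemma A.2 with $u=L(\widehat\pi)$, $v=L(\pi^f)$ and $b=a+r$. Convexity of each $L_k$ gives $\mathcal E_\mathcal S(\widehat f_\mathcal S)\le\mathcal S(u)$. By (A.7), $\mathcal S(v)\le\mathcal E_\mathcal S(f)+C\mathcal S(r)$. Therefore

$$\mathcal E_\mathcal S(\widehat f_\mathcal S)-\mathcal E_\mathcal S(f)\lesssim\mathcal S(r+a)+\min\Big\{\mathcal S(\sqrt{Ma}),\sqrt{\mathcal E_\mathcal S(f)\mathcal S(a)}\Big\}.$$

None of the events depends on $\mathcal S$ or $f$. Let $\mathcal E_\mathcal S(f)$ tend to $\mathcal E_\mathcal S^*$. ∎

### A.3 Proofs for Sections 3.2 and 3.3

**Proof of Theorem 3.4.** Condition on the training data, within the event of Proposition 3.2. Couple the reserved pairs with draws from $\bar{\mathbb P}_k$, so that $\|z^i\|_\infty\le M$.

We use the regret bound for follow-the-regularized-leader (Shalev-Shwartz, 2012, Thm. 2.11). If the regularizer is $1$-strongly convex for $\ell_1$ and has range at most $B$, and the gain vectors have $\ell_\infty$ norm at most $M$, the regret over $n$ rounds is at most $B/\beta+\beta nM^2$. On $\Lambda_\mathcal S\subset\{\lambda\ge0:\|\lambda\|_1\le1\}$, negative entropy qualifies with $B=\log(eK)$.

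Let $\epsilon=CM\sqrt{\log(2K/\delta)/n}$. The regret bound gives

$$\max_{\lambda\in\Lambda_\mathcal S}\frac1n\sum_i\lambda\cdot z^i\le\frac1n\sum_i\lambda^i\cdot z^i+\epsilon.$$

Put $u^i=L(f_{\lambda^i})$ and $b=(L_k(\widehat h_k))_k$, so that $0\le b\lesssim r$. Given the past, $z^i$ has mean $u^i-b$ up to a negligible error. Apply the Azuma–Hoeffding inequality to $K+1$ martingales. Outside an event of probability $\delta/4$,

$$\frac1n\sum_iu^i\le\frac1n\sum_iz^i+b+\epsilon\mathbf 1,\qquad\frac1n\sum_i\lambda^i\cdot z^i\le\frac1n\sum_i\lambda^i\cdot u^i+\epsilon.$$

Convexity of $L_k$ and Lemma A.1 now give

$$\mathcal E_\mathcal S(\bar f_\mathcal S)\le\max_{\lambda\in\Lambda_\mathcal S}\frac1n\sum_i\lambda\cdot u^i\le\frac1n\sum_i\lambda^i\cdot u^i+\mathcal S(b)+3\epsilon.$$

Proposition 3.2 holds for all $\lambda$ at once, and $\lambda^i\in\Lambda_\mathcal S$. Hence $\lambda^i\cdot u^i\le\mathcal E_\mathcal S^*+C\mathcal S(r)$ for every $i$, which proves the theorem. ∎

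**Proof of Theorem 3.5.** By (A.6) and $L_k(\widehat h_k)\lesssim r_k$, every $f\in\mathcal F$ satisfies

$$\big|\widehat{\mathbb Q}_k[\ell_f-\ell_{\widehat h_k}]-L_k(f)\big|\lesssim\sqrt{L_k(f)r_k}+r_k.$$

Lemma A.2 with $a=b=r$, $u=L(\check f_\mathcal S)$ and $v=L(f)$ gives the first claim.

By Lemma A.4, the expected total variation error on task $k$ is $\lesssim\sqrt{T(L_k(\check f_\mathcal S)+r_k)}$. By Lemma A.1, the scalarization of these errors is $\lesssim\sqrt{T\mathcal S(\mathbf 1)(\mathcal E_\mathcal S(\check f_\mathcal S)+\mathcal S(r))}$. Finally, the first claim gives $\mathcal E_\mathcal S(\check f_\mathcal S)\lesssim\mathcal E_\mathcal S^*+\mathcal S(r)$. ∎

### A.4 Proof for Section 3.4

It suffices to prove each term of each bound in Theorem 3.6 separately. Each family of instances below is indexed by $m$ independent uniform bits $\omega$. We bound the probability averaged over $\omega$, and may then fix the learner's internal randomness. We repeatedly use the following fact:

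$$0\le Y\le m\ \text{ and }\ \mathbb EY\ge m/4\quad\Longrightarrow\quad\Pr(Y\ge m/8)\ge1/8.\tag{A.8}$$

**Step 1: building blocks.** Split $[0,1]$ into intervals, called cells. Each cell carries a smooth probability density supported in its interior. A task assigns a mass and a mean $\mu$ to each cell, and has $x|y\sim\mathcal N(\mu,I)$ on that cell. Its score there is $s_\mu=-x+e^{-t}\mu$.

The class $\mathcal H_k$ consists of the scores that task $k$ takes as $\omega$ varies. The class $\mathcal F$ consists of $\bigcup_k\mathcal H_k$ and the comparators named below. Tasks not mentioned have mean zero and do not depend on $\omega$. There are at most $4^m$ comparators and $2^m+2$ specialist scores, and all means are bounded. So all the instances are admissible.

In Steps 1–4 we take $d_x=1$. On a fixed cell, let $\|\cdot\|_\mu$ be the $L^2$ norm in which $y$ follows the cell density, $t$ is uniform and $x\sim\mathcal N(e^{-t}\mu,1)$. Let $g=g_{\mu,\mu'}$ be the score of the equal mixture of $\mathcal N(e^{-t}\mu,1)$ and $\mathcal N(e^{-t}\mu',1)$. It is the average of $s_\mu$ and $s_{\mu'}$ weighted by the two densities. Completing the square pointwise gives, for every $f$,

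$$\|f-s_\mu\|_\mu^2+\|f-s_{\mu'}\|_{\mu'}^2=2v(|\mu-\mu'|)+\|f-g\|_\mu^2+\|f-g\|_{\mu'}^2.\tag{A.9}$$

Here $v(|\mu-\mu'|)=\|g-s_\mu\|_\mu^2=\|g-s_{\mu'}\|_{\mu'}^2$, the two being equal by symmetry. Explicitly, with $\xi\sim\mathcal N(0,1)$,

$$v(b)=\frac1\tau\int_{T_0}^T\chi(e^{-t}b/2)\,dt,\qquad\chi(u)=u^2\,\mathbb E\big(1-\tanh(u^2+u\xi)\big)^2.$$

The function $\chi$ is continuous and positive for $u>0$, and $\chi(u)\le4u^2$. Substituting $u=e^{-t}b/2$ and differentiating gives

$$\tau b\,v'(b)=\chi(e^{-T_0}b/2)-\chi(e^{-T}b/2).$$

So for $T_0\le1$ and $T$ above an absolute constant,

$$v_1:=v(1)\asymp1/T,\qquad v'\gtrsim1/T\ \text{ on }[1/2,3/2].\tag{A.10}$$

**Step 2: the fast terms.** For the term $m_\mathcal H/n$, take $m=m_\mathcal H$ and $\mathcal S(u)=u_1$. Task 1 has $m$ cells of mass $1/(2n)$ with means $\omega_j\in\{0,1\}$. Its remaining mass sits on a spare cell with mean zero. Then $\mathcal E_\mathcal S^*=0$.

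With probability at least $1/2$, cell $j$ contains no paired sample. In that case $\omega_j$ is uniform given the data, so by (A.9) the learner's loss on the cell is at least $v_1$ with conditional probability at least $1/2$. By (A.8), the excess is at least $v_1m/(16n)$ with probability at least $1/8$.

For the term $m_\mathcal F/N$, take $m=m_\mathcal F$ and $\mathcal S(u)=(u_1+u_2)/2$. Tasks 1 and 2 have means $0$ and $1$ everywhere. There are $m$ twin cells $(j,j')$. The bit $\omega_j$ gives one twin to task 1 and the other to task 2, each with mass $1/(8N)$. Each task puts its remaining mass on its own spare cell. The comparator for $\omega$ uses the owner's score on every cell, so $\mathcal E_\mathcal S^*=0$.

With probability at least $1-2(n+N)/(8N)\ge1/2$, neither $j$ nor $j'$ is observed, and then $\omega_j$ is uniform given the data. The same argument gives excess at least $v_1m/(128N)$ with probability at least $1/8$.

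**Step 3: two hidden-sign models.** Use cells $j,j'$ for $j\in[m]$, signs $\omega\in\{\pm1\}^m$, and a small absolute constant $c_1\le1/4$. Only one task depends on $\omega$, in one of two ways.

- *Model (a), unknown means.* Here $m\le m_\mathcal H$ and $\rho=c_1\sqrt{m/n}$. All masses are $1/(2m)$. One coordinate of the mean equals $\rho\omega_j$ on cells $j$ and $j'$.
- *Model (b), unknown masses.* Here $m\le m_\mathcal F$ and $\rho=c_1\sqrt{m/N}$. Cells $j$ and $j'$ have masses $(1+\rho\omega_j)/(2m)$ and $(1-\rho\omega_j)/(2m)$. The means do not depend on $\omega$.

Flip one sign. The KL divergence between the two laws of the data is $2n\rho^2/m$ in model (a), and $(n+N)\frac\rho m\log\frac{1+\rho}{1-\rho}$ in model (b). Both are at most $6c_1^2\le1/2$. By Pinsker's inequality, any estimate of $\omega_j$ errs with probability at least $1/4$. By (A.8),

$$\text{any estimate of }\omega\text{ has at least }m/8\text{ wrong signs with probability at least }1/8.\tag{A.11}$$

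**Step 4: the square-root terms in parts 1 and 2.** We show that a learner who balances every trade-off also estimates every subset sum of $\omega$.

Take $m=(K-1)\wedge m_\mathcal H$ in model (a), and $m=(K-1)\wedge m_\mathcal F$ in model (b). Task $K$ is the unknown task, and in model (b) its mean is zero. Each task $j\in[m]$ is concentrated on cell $j$ and has mean $1$. For $A\subset[m]$ define

$$\mathcal S_A(u)=\max\Big\{u_K,\ \frac1{2m}\sum_{j\in A}u_j\Big\},\qquad U_A(f)=\frac1{2m}\sum_{j\in A}L_j(f).$$

Each $\mathcal S_A$ is a scalarization with $\mathcal S_A(\mathbf 1)=1$. The functional $U_A$ does not depend on $\omega$.

For $\sigma=\pm1$, let $w(\sigma)=v(1-\rho\sigma)$ in model (a) and $w(\sigma)=v_1(1+\rho\sigma/2)$ in model (b). By (A.10), $|w(1)-w(-1)|\gtrsim\rho/T$. Put $V_\omega(A)=\frac1{2m}\sum_{j\in A}w(\omega_j)$. We claim that

$$L_K(f)+U_A(f)\ge2V_\omega(A)-C\rho^2/T\quad\text{for every }f,\tag{A.12}$$

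and that there are comparators $f_{A,\omega}$ with

$$\mathcal E_{\mathcal S_A}(f_{A,\omega})\le V_\omega(A)+C\rho^2/T.\tag{A.13}$$

In model (a), (A.12) is immediate from (A.9). For (A.13), use $g_{\rho\omega_j,1}$ on each cell $j\in A$ and $s_K^*$ on all other cells. Then $L_K=U_A=V_\omega(A)$.

In model (b), fix a cell $j\in A$. Let $g=g_{0,1}$, $\theta=\rho\omega_j$ and $z=\|f-g\|_0$, which we may assume finite. The triangle inequality gives $|\|f-s_0\|_0^2-v_1|\le2\sqrt{v_1}z+z^2$. Hence, by (A.9),

$$(1+\theta)\|f-s_0\|_0^2+\|f-s_1\|_1^2\ge(2+\theta)v_1+(1-\rho)z^2-2\rho\sqrt{v_1}z\ge(2+\theta)v_1-2\rho^2v_1.$$

Summing over $j\in A$ proves (A.12).

For (A.13) in model (b), let $\zeta=\frac{\rho}{4|A|}\sum_{j\in A}\omega_j$, with $\zeta=0$ if $A$ is empty. Use $f=g+\zeta(s_0-g)$ on the cells $j\in A$ and $s_0$ on all other cells. On a cell $j\in A$ we have $\|f-s_0\|_0^2=(1-\zeta)^2v_1$. Since $|s_0-g|\le e^{-t}$, (A.9) gives $\|f-s_1\|_1^2=(1+2\zeta)v_1+O(\zeta^2/T)$. Under task $K$, these cells have total mass $(1+4\zeta)|A|/(2m)$. So both $L_K(f)$ and $U_A(f)$ equal

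$$\frac{|A|}{2m}(1+2\zeta)v_1+O(\rho^2/T)=V_\omega(A)+O(\rho^2/T),$$

which proves (A.13).

Now let $\widehat f_A$ be the learner's output for $\mathcal S_A$, and let $\epsilon$ be its largest excess over all $A$. By (A.13), both $L_K(\widehat f_A)$ and $U_A(\widehat f_A)$ are at most $V_\omega(A)+\epsilon+C\rho^2/T$. With (A.12), this gives

$$\max_A|U_A(\widehat f_A)-V_\omega(A)|\le\epsilon+2C\rho^2/T.$$

Let $\widehat\omega$ minimize the left side over all sign vectors. It is a function of the data, and

$$\max_A|V_{\widehat\omega}(A)-V_\omega(A)|\le2\epsilon+4C\rho^2/T.$$

On the event (A.11), at least $m/16$ of the errors of $\widehat\omega$ go in the same direction. Taking $A$ to be this set makes the left side at least $|w(1)-w(-1)|/32\gtrsim\rho/T$. Since $\rho\le c_1$, a small enough $c_1$ gives $\epsilon\gtrsim\rho/T$. Together with Step 2, this proves part 1.

For part 2, take $m=1$ in model (a). Since $U_\emptyset=V_\omega(\emptyset)=0$, the argument uses only the single scalarization $\mathcal S_{\{1\}}$. It gives excess $\gtrsim1/(T\sqrt n)$. The constructions in Step 2 also used one scalarization each.

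**Step 5: part 3.** Take $d_x=2$, with $m=m_\mathcal H$ in model (a) and $m=m_\mathcal F$ in model (b). Task 1 is uniform over the cells and has mean $(-2,0)$. Task 2 is the unknown task. In model (a) its mean is $(2,\rho\omega_j)$ on $j$ and $j'$. In model (b) its mean is $(2,1)$ on $j$ and $(2,-1)$ on $j'$.

For $\sigma\in\{\pm1\}^m$, the comparator $f_\sigma$ is the Gaussian score with mean $(0,\sigma_j)$ on $j$ and $j'$. Let $\kappa=\mathbb E_te^{-2t}\asymp1/T$. The error of one Gaussian score against another is $\kappa$ times the squared distance between their means. In both models this gives

$$\mathcal E_\mathcal S(f_\sigma)=\kappa\big(c-\rho\langle\sigma,\omega\rangle/m\big),$$

where $c\le11/2$ does not depend on $\sigma$. Every specialist score $h$ of task 1 or 2 has $\mathcal E_\mathcal S(h)\ge8\kappa$. In this step we let any further tasks be copies of task 1, so $\mathcal F$ has no other members.

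If the learner outputs a specialist score, its excess is at least $2\kappa$. If it outputs $f_\sigma$, its excess is $2\kappa\rho$ times the fraction of indices with $\sigma_j\ne\omega_j$. By (A.11), the excess is at least $\kappa\rho/4$ with probability at least $1/8$. The two models give the two terms of part 3. ∎
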